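# The Exact Cost of Prior and Timestep Mismatch in Diffusion-Based Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained diffusion model (DM) does not have exactly the true prior, and its timesteps generally miss the signal-to-noise ratio (SNR) of the observation. We determine how close any denoiser built from such a model can come to the conditional mean estimator (CME) in the worst case. In dimension $N$, the two defects add up to one budget of $K$ nats. The minimax excess mean square error (MSE) is asymptotically the fraction $\operatorname{erf}(K/\sqrt{8NV})$ of the MSE of the linear estimator, where $V$ is the dispersion of the Gaussian channel. One network call attains this value, and polynomially many adaptive calls cannot improve it. Consequently, a vanishing excess MSE per coordinate is possible exactly when the Kullback–Leibler (KL) error of the prior is $o(\sqrt N)$ and the relative SNR gap is $o(N^{-1/4})$.

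## 1 INTRODUCTION

DMs (Ho et al., 2020) are widely used as priors for denoising. Fesl et al. (2025) asked whether they yield the MSE-optimal estimator. Their procedure rounds the SNR of the observation to the nearest timestep and runs the reverse process from there without re-sampling. They bound its distance to the CME by a term that decays polynomially in the number $T$ of timesteps, plus a term for the error of the model.

Their work leaves two effects unquantified. First, they ask whether guarantees for the learned prior carry over to the CME. Their positive answer needs uniform convergence of densities or a pointwise score bound, whereas training and sampling theory control a KL divergence. Second, their formal bounds treat the observation as if it lay on the selected timestep. The effect of an SNR mismatch is examined experimentally and found to be negligible. This raises the question: *How far can the distance to the CME be reduced, by any use of the network, once both effects are counted?*

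**Theorem 1.1 (Main result (informal)).** *Let $y=x+n\in\mathbb R^N$ be observed in white Gaussian noise at SNR $P$, with $\|x\|^2\le N$. Let the KL error of the DM's prior be at most $\varepsilon$, and let the nearest timestep have relative SNR gap $\delta$. Put*

$$K=\varepsilon+\frac{P}{P+2}\,\frac{N\delta^2}{4},\qquad V=\frac{P(P+2)}{2(P+1)^2}. \tag{1}$$

*If $K\gg\log N$, then among denoisers that make polynomially many calls to a polynomially accurate network, the best worst-case value of $\mathbb E\|\hat x-\mathbb E[x|y]\|^2$ is*

$$(1+o(1))\,\frac{N}{P+1}\,\operatorname{erf}\!\Big(\frac{K}{\sqrt{8NV}}\Big).$$

We make the following contributions.

1) We bound the relative Fisher information between two Gaussian mixtures by the KL divergence between the underlying models, with an optimal leading term. The bound needs no smoothness of the priors and yields the guarantee for a one-call denoiser.

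2) We prove a matching lower bound for all adaptive, randomized denoisers. It covers the reverse process with or without re-sampling, as well as averages of many runs.

3) We deduce that $T\gg N^{1/4}$ timesteps are necessary and sufficient for asymptotically optimal denoising over an SNR interval. For $N^{1/4}\le T\ll\sqrt{N/\log N}$, the best root mean square distance to the CME has order $N^{3/4}/T$.

## 2 RELATED WORK

**Mismatched Estimation.** Verdú (2010) showed that the excess MSE caused by a wrong prior, integrated over all SNRs, is twice the KL divergence. This identity does not control a prescribed SNR, where we find that the loss can be larger by a factor of order $\sqrt N$. At a fixed SNR, empirical Bayes theory bounds the excess MSE through the Hellinger distance between the noisy marginals (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Chen and Wu, 2026). Those bounds address marginals that are close. In our regime $K$ diverges, and the marginals need not be close. Dytso et al. (2019) study KL balls centered at a Gaussian prior, whereas our center is arbitrary.

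**Sensitivity to the Noise Level.** The minimum MSE (MMSE) of a random code jumps at capacity (Merhav et al., 2010), and Dytso et al. (2018) bounded the width of such transitions on the scale $N^{-1/2}$. Gao and Jiao (2026) proved that the worst-case mean squared Frobenius norm of the posterior covariance has order $N^{3/2}$. They also showed that the relative radius of analyticity of the denoiser in the noise scale has order $N^{-1/2}$. These are the closest results on the noise level that we know of. We treat gaps far outside that radius, locate the breakdown at $N^{-1/4}$, and determine its exact profile.

**Lower Bounds for DMs.** Xun and Price (2026) showed that *sampling* with polynomially many calls requires $\widetilde\Omega(\sqrt N)$ distinct noise levels. Like them, we use random codebooks and couple the algorithm to a run with an uninformative network. A denoiser, however, holds an observation correlated with the hidden codeword, and we must track its advantage to within $o(K)$ nats. We also borrow the dispersion analysis of channel coding (Polyanskiy et al., 2010) and the splitting of a code into random subcodes (Wyner, 1975).

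## 3 PRELIMINARIES

**Problem Formulation.** We observe $y=x+n$, where $x\sim\mu$ and $n\sim\mathcal N(0,\eta^2I)$ are independent. The prior $\mu$ is any distribution on the ball $\|x\|^2\le N$, which includes data scaled to $[-1,1]^N$. The SNR is $P=1/\eta^2$. The excess MSE of an estimator is

$$\mathcal E(\hat x;\mu)=\mathbb E\|\hat x-\mathbb E[x|y]\|^2=\operatorname{MSE}_\mu(\hat x)-\operatorname{MMSE}_\mu .$$

The linear estimator $Py/(P+1)$ uses no model and has MSE at most $\mathcal L=N/(P+1)$. We write

$$\Psi(K)=\operatorname{erf}\big(K/\sqrt{8NV}\big),\qquad v=\frac{P}{P+1},\qquad k(r)=\frac N2(r-1-\log r).$$

The density of $\mathcal N(0,sI)$ is $\gamma_s$. Constants $C$ may change from line to line. They depend only on $P$ and are uniform on compact subsets of $(0,\infty)$.

**Diffusion Models.** The latent $\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,z$, with $z\sim\mathcal N(0,I)$, has SNR $P_t=\bar\alpha_t/(1-\bar\alpha_t)$. Put $d_t=P_t/P-1$. As in Fesl et al. (2025), let $\hat t$ minimize $|d_t|$ over $t=1,\dots,T$, and set $\delta=|d_{\hat t}|$.

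Let $m_{\nu,s}(u)$ be the posterior mean for prior $\nu$, noise variance $s$ and observation $u$. A network $D=(D_t)_{t\le T}$ is *$\Delta$-accurate for $\nu$*, where $0\le\Delta\le1$, if

$$\|D_t(u)-m_{\nu,1/P_t}(u)\|\le\eta\Delta\qquad\text{for all }t,u.$$

Noise prediction and stepwise mean prediction are affine reparameterizations of $D$.

**Minimax Risk.** A triple $(\mu,\nu,D)$ is *admissible* if $\mu$ is supported on the ball, $\mathrm{KL}(\mu\|\nu)\le\varepsilon$, and $D$ is $\Delta$-accurate for $\nu$.

A *$Q$-call denoiser*, $Q\ge1$, is a possibly randomized algorithm that sees $y$, evaluates $D$ at up to $Q$ adaptively chosen pairs $(t,u)$, and returns an estimate. It knows $\eta$, $\varepsilon$, $\Delta$ and the schedule, and its computation is unrestricted. The procedure of Fesl et al. is a $\hat t$-call denoiser. We study

$$\mathcal R=\inf_{Q\text{-call }\hat x}\ \sup_{(\mu,\nu,D)\text{ admissible}}\mathcal E(\hat x;\mu).$$

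## 4 MINIMAX DENOISING

### 4.1 Discussion of the One-Call Denoiser

We use the estimator

$$\hat x_1=D_{\hat t}(y/a),\qquad a=1+\frac{d_{\hat t}}{P+2}. \tag{2}$$

One-shot denoising with a DM is well known (Carlini et al., 2023), and only the factor $a$ needs explanation. Evaluating the network at $y/a$ amounts to assuming a channel with gain $a$ and noise variance $a^2/P_{\hat t}$. To leading order, the choice (2) minimizes the KL divergence from the true channel to the assumed one at full signal energy. The minimum is the second term of $K$ in (1).

### 4.2 A Fisher Information Inequality

**Lemma 4.1.** *Let $X\sim\mu$ satisfy $\|X\|^2\le PN$, let $X'\sim\nu$ be arbitrary, and let $Z$ be an independent standard Gaussian vector. For $a,\sigma\in[1/2,2]$, let $p$ and $q$ be the densities of $X+Z$ and $aX'+\sqrt\sigma Z$. If*

$$\mathrm{KL}(\mu\|\nu)+k(1/\sigma)+\frac{(1-a)^2PN}{2\sigma}\le J, \tag{3}$$

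*then*

$$\int p\,\Big\|\nabla\log\frac pq\Big\|^2\le vN\,\Psi(J)+C\big(\sqrt{NJ}+J\big).$$

*Proof sketch:* Up to the error term, the left side is the mean derivative of $\log(p/q)$ along a linear vector field. We split this field with a weight. One part costs at most $vN$ times the mean weight. The other part is integrated by parts and paid for by the KL budget. Balancing the two produces the error function. The complete proof is in Appendix A.

**Theorem 4.2.** *If $\delta\le1/10$ and $K\le N$, then every admissible triple satisfies*

$$\frac{\mathcal E(\hat x_1;\mu)}{\mathcal L}\le\Psi(K)+C\,\frac{\sqrt K+\Delta}{\sqrt N}.$$

*Proof sketch:* Combine Lemma 4.1 with Tweedie's formula. See Appendix B.

**Discussion:** The right side vanishes as $K,\Delta\to0$, so a KL guarantee for the prior can be used directly. More importantly, the bound remains useful when the KL divergence is large.

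### 4.3 Analysis under Adaptive Network Calls

From now on, let $\varepsilon,\Delta>0$ and put

$$\ell=\log\frac{2NQ}{\Delta\min\{1,\varepsilon\}}.$$

**Theorem 4.3.** *For every schedule and every $K_0\in[0,K]$,*

$$\frac{\mathcal R}{\mathcal L}\ge\Psi(K_0)-C\,\frac{\sqrt{K_0}+\ell}{\sqrt N}. \tag{4}$$

*Proof sketch:* The true prior is a random code whose log-size is $K_0/2$ nats below capacity. The DM's prior is a larger code with a faint Gaussian background. The information density of the signal fluctuates with variance about $NV$, so it lies within $K_0/2$ of capacity with probability about $\Psi(K_0)$. On that event the CME recovers the codeword. Every network call loses about $K_0$ nats of likelihood, which hides the codeword below the precision of the network. See Appendix C.

**Theorem 4.4 (Main Result).** *Fix $P$ and let $N\to\infty$. All other parameters may vary with $N$, subject to $\ell=o(\min\{K,\sqrt N\})$. Then*

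$$\mathcal R=(1+o(1))\,\frac{N}{P+1}\operatorname{erf}\!\Big(\frac K{\sqrt{8NV}}\Big).$$

*Proof:* We have $K\to\infty$ and $\Psi(K)\asymp\min\{1,K/\sqrt N\}$. If $K\le N^{3/4}$, then $\delta\to0$ and the error terms in Theorems 4.2 and 4.3, with $K_0=K$, are $o(\Psi(K))$. If $K>N^{3/4}$, use $\mathcal R\le\mathcal L$ and (4) with $K_0=N^{3/4}$. ∎

**Discussion:** For $\ell\ll K\ll\sqrt N$, the theorem reads

$$\mathcal R\sim K\sqrt{\frac{N}{\pi P(P+2)}}.$$

For $K\gg\sqrt N$, no use of the network improves on the linear estimator to leading order in the worst case. This can happen although the KL error per coordinate and the SNR gap both tend to zero.

Each defect also causes its share of the loss when the other is absent.

**Proposition 4.5.** *The right side of (4) also bounds the worst-case value of $\mathcal E/\mathcal L$ from below in the following two settings.*

*(a) The network is $\Delta$-accurate for the true prior itself, which may place mass $1/N$ outside the ball. Here $K_0\le\frac{P}{P+2}\frac{N\delta^2}{4}$ and $\ell=\log(2NQ/\Delta)$.*

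*(b) The estimator is given $\nu$ exactly and may use it without restriction. Here $K_0\le\varepsilon$ and $\ell=\log(2N/\min\{1,\varepsilon\})$.*

The proof is in Appendix D.

### 4.4 The Number of Timesteps

**Corollary 4.6.** *Fix a nondegenerate compact SNR interval in $(0,\infty)$. Let $\varepsilon\le1$, and let $Q$, $1/\Delta$ and $1/\varepsilon$ be at most polynomial in $N$. Let $\mathcal R_T$ be the infimum over $T$-step schedules of the supremum of $\mathcal R$ over the interval. Then $\mathcal R_T/N\to0$ if and only if $T/N^{1/4}\to\infty$. Moreover, for $T=o(\sqrt{N/\log N})$,*

$$\mathcal R_T\asymp\min\{N,\;N^{3/2}/T^2\}.$$

*Proof:* Equally spaced levels give $\delta\le C/T$ throughout the interval. For $T\ge N^{1/4}$, Theorem 4.2 then gives $\mathcal R_T\le C(N^{3/2}/T^2+\sqrt N)$. For smaller $T$, use $\mathcal R\le\mathcal L$.

Conversely, any $T$ levels leave an SNR with $\delta\ge1/(CT)$, and hence with $K\ge N/(CT^2)$. If $T=o(\sqrt{N/\log N})$, apply (4) with $K_0=\min\{N/(CT^2),\sqrt N\}$, noting that $\ell=O(\log N)=o(K_0)$. Both claims follow. ∎

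**Discussion:** In the range $N^{1/4}\le T\ll\sqrt{N/\log N}$, no refinement of the reverse process can bring the worst-case root mean square distance to the CME below order $N^{3/4}/T$. Together with Xun and Price (2026), the corollary also shows that a schedule can suffice for asymptotically optimal denoising while being far too coarse for worst-case sampling.

## 5 NUMERICAL ILLUSTRATION

The table lists the prior error, or alternatively the SNR gap, at which $\Psi(K)=1/2$ for an SNR of 10 dB. The entries evaluate the leading term only and are not simulation results.

| $N$ | $\varepsilon$ (nats) | $\varepsilon$ (bits per dimension) | $\delta$ |
|---|---|---|---|
| $28^2$ | 27 | 0.049 | 0.40 |
| $3\cdot32^2$ | 53 | 0.025 | 0.29 |
| $3\cdot256^2$ | 421 | 0.003 | 0.10 |

These worst-case values are compatible with the robustness to $\pm3$ dB that Fesl et al. observed on Gaussian mixtures. Proposition 4.5(a) shows that such robustness cannot hold uniformly over priors.

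## 6 CONCLUSION

We determined the minimax distance between a DM-based denoiser and the CME at every fixed SNR, including the leading constant. Prior error and timestep rounding enter only through their sum in nats. The channel dispersion sets the scale at which they matter.

**Limitations.** The upper bound assumes that the network is close to the exact denoisers of one prior. The timestep part of the lower bound uses finite precision, although $\Delta$ may be as small as $\exp(-o(\min\{K,\sqrt N\}))$. The bounds are not claimed to match when $K=O(\ell)$. The hard priors have exponentially many atoms, and structured priors can be much more robust.

## References

Carlini, N., Tramèr, F., Dvijotham, K., Rice, L., Sun, M., and Kolter, J. Z. (2023). (Certified!!) Adversarial robustness for free! *ICLR*.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

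Dytso, A., Bustin, R., Tuninetti, D., Devroye, N., Poor, H. V., and Shamai, S. (2018). On the minimum mean $p$-th error in Gaussian noise channels and its applications. *IEEE Trans. Inf. Theory*, 64.

Dytso, A., Fauß, M., Zoubir, A. M., and Poor, H. V. (2019). MMSE bounds for additive noise channels under Kullback–Leibler divergence constraints on the input distribution. *IEEE Trans. Signal Process.*, 67.

Fesl, B., Böck, B., Strasser, F., Baur, M., Joham, M., and Utschick, W. (2025). On the asymptotic mean square error optimality of diffusion models. *AISTATS*. arXiv:2403.02957.

Gao, Y. and Jiao, Y. (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37.

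Merhav, N., Guo, D., and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 56.

Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory Probab. Appl.*, 10.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 56.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 56.

Wyner, A. D. (1975). The wire-tap channel. *Bell Syst. Tech. J.*, 54.

Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Proof of Lemma 4.1

In all appendices we divide signals by $\eta$. Thus $Y=X+Z$ with $Z\sim\mathcal N(0,I)$ and $\|X\|^2\le PN$. Timestep $t$ has noise variance $s_t=1/(1+d_t)$, the network error is at most $\Delta$, and $\mathcal L$ becomes $vN$.

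We use the nonuniform Berry–Esseen theorem (Nagaev, 1965). If $G$ is a standardized sum of $N$ i.i.d. variables with standardized third absolute moment $b_3$, then

$$|\Pr(G\le z)-\Phi(z)|\le\frac{C_{\rm abs}\,b_3}{\sqrt N(1+|z|)^3}\qquad\text{for all }z. \tag{5}$$

Here $\Phi$ and $\phi$ denote the standard normal distribution function and density.

Put $f=\log(p/q)$, $g=\nabla\log p$ and $h=\nabla\log q$, all evaluated at $Y$. Let $F=\mathbb E\|\nabla f\|^2$ and $\rho=\sqrt{NJ}+J$. Assume $J\ge1$ until the last step.

**Step 1: Moment bounds.** Let $\mathsf M$ be the joint law of signal and observation under the model. The log-likelihood ratio of the true joint law against $\mathsf M$ is

$$\lambda=\log\frac{d\mu}{d\nu}(X)+\kappa,\qquad \kappa=\log\frac{\gamma_1(Z)}{\gamma_\sigma(Z+(1-a)X)}.$$

Direct computation gives

$$\mathbb E[\kappa|X]=k(1/\sigma)+\frac{(1-a)^2\|X\|^2}{2\sigma},\qquad \operatorname{Var}(\kappa|X)=\frac N2\Big(\frac1\sigma-1\Big)^2+\frac{(1-a)^2\|X\|^2}{\sigma^2}\le CJ. \tag{6}$$

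By data processing, $\mathrm{KL}(p\|q)\le\mathbb E\lambda\le J$.

Now draw $X'$ from the model's posterior given the true observation $Y$, and set $Z'=(Y-aX')/\sqrt\sigma$. The law of $(X',Y)$ has divergence $\mathrm{KL}(p\|q)\le J$ from $\mathsf M$. Under $\mathsf M$, the vector $Z'$ is standard Gaussian and independent of $X'$. Apply the Donsker–Varadhan inequality $\mathbb E\psi\le J+\log\mathbb E_{\mathsf M}e^\psi$ to two functions:

- For $\psi=\theta\,\big|\|Z'\|^2-N\big|$ with $\theta=\min\{1/4,\sqrt{J/N}\}$, the logarithm is at most $\log2+2N\theta^2$.
- For $\psi=\frac14(Z'\cdot X'/\|X'\|)^2$, taken as zero if $X'=0$, it is at most $\frac12\log2$.

The first gives $\mathbb E\big|\|Z'\|^2-N\big|\le C\rho$, and therefore $\mathbb E\|X'\|^2\le C(N+J)$. The second and Cauchy–Schwarz give $\mathbb E|X'\cdot Z'|\le C\rho$.

Differentiating $q$ yields

$$h=-\frac{\mathbb E[Z'|Y]}{\sqrt\sigma},\qquad \operatorname{div}h+\|h\|^2=\frac{\mathbb E[\|Z'\|^2-N\,|\,Y]}{\sigma},$$

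$$Y\cdot h+N=-\mathbb E\Big[\|Z'\|^2-N+\frac{a}{\sqrt\sigma}X'\cdot Z'\,\Big|\,Y\Big].$$

The same formulas hold for $g$ with $(X,Z)$ and $a=\sigma=1$. Hence

$$\mathbb E\|h\|^2\le C(N+J),\qquad \mathbb E\big|\operatorname{div}h+\|h\|^2\big|+\mathbb E|Y\cdot h+N|+\mathbb E|Y\cdot g+N|\le C\rho. \tag{7}$$

All integrations by parts below are justified by polynomial growth. Indeed, $|\log q|$ grows at most quadratically, and Jensen's inequality gives $\frac12\mathbb E[\|Z'\|^2|Y=y]\le-\log((2\pi\sigma)^{N/2}q(y))$. The same holds for $p$.

**Step 2: Linearization.** Using $g=-\mathbb E[Z|Y]$ and Gaussian integration by parts,

$$F=\mathbb E[g\cdot\nabla f]+\mathbb E[h\cdot(h-g)]=-\mathbb E[Z\cdot\nabla f]+\mathbb E\big[\|h\|^2+\operatorname{div}h\big].$$

Let $c=2/(P+2)$ and $\xi=cY-Z=cX-(1-c)Z$. By (7), $\mathbb E|Y\cdot\nabla f|\le C\rho$, so

$$F\le\mathbb E[\xi\cdot\nabla f]+C\rho. \tag{8}$$

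**Step 3: The weight.** Define

$$H=Z\cdot\xi-\operatorname{div}_Z\xi=cX\cdot Z-(1-c)(\|Z\|^2-N).$$

Given $X$, this variable is centered with variance $\varsigma^2=c^2\|X\|^2+2(1-c)^2N$, and

$$\frac NC\le\varsigma^2\le\frac{2PN}{P+2}=\frac{v^2N}{V}.$$

Set $G=H/\varsigma$. After rotating $X$ to have equal coordinates, $G$ is conditionally a standardized i.i.d. sum with $b_3\le C$. Let

$$z_0=\frac{J}{2\sqrt{NV}},\qquad \omega(z)=\Big(1-\frac{\phi(z_0)}{\phi(z)}\Big)_+,\qquad w=\omega(G).$$

Then $0\le\omega\le1$, its total variation is at most $2$, and $\omega'(z)=-z(1-\omega(z))\mathbf 1_{|z|<z_0}$ almost everywhere. In particular $|\omega'(z)|\le|z|$. Since $\nabla_ZH=cX-2(1-c)Z$, Gaussian moment bounds give $\mathbb E\|\nabla_Zw\|^2\le C$. By (5),

$$\mathbb Ew\le\Psi(J)-2z_0\phi(z_0)+\frac C{\sqrt N},\qquad \mathbb E[G\mathbf 1_{G\ge z_0}|X]\le\phi(z_0)+\frac C{\sqrt N}. \tag{9}$$

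**Step 4: The part with weight $w$.** We have $\xi\cdot\nabla f=-Z\cdot g+Z\cdot h+cY\cdot\nabla f$. The last term contributes at most $C\rho$. For the first term, the inequality $-Z\cdot g\le\frac12(\|Z\|^2+\mathbb E[\|Z\|^2|Y])$ gives

$$\mathbb E[-wZ\cdot g]\le N\,\mathbb Ew+\sqrt{2N}.$$

For the second term, integration by parts and (7) give

$$\mathbb E[wZ\cdot h]=\mathbb E[w\operatorname{div}h+\nabla_Zw\cdot h]\le-\mathbb E[w\|h\|^2]+C\rho.$$

Next, use

$$\|h\|^2\ge-\frac{2Y\cdot h}{P+1}-\frac{\|Y\|^2}{(P+1)^2},\qquad \mathbb E\big(\|Y\|^2-(P+1)N\big)_+\le C\sqrt N.$$

Together with (7), these give $\mathbb E[w\|h\|^2]\ge\frac{N}{P+1}\mathbb Ew-C\rho$. Therefore

$$\mathbb E[w\,\xi\cdot\nabla f]\le vN\,\mathbb Ew+C\rho. \tag{10}$$

**Step 5: The part with weight $1-w$.** Integration by parts gives $\mathbb E[(1-w)\xi\cdot\nabla f]=\mathbb E[bf]$, where $b=(1-w)H+\xi\cdot\nabla_Zw$. We have $\xi\cdot\nabla_ZH=\varsigma^2+R$, where

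$$R=-3c(1-c)X\cdot Z+2(1-c)^2(\|Z\|^2-N),\qquad \mathbb E[R^4|X]\le CN^2.$$

The formula for $\omega'$ now yields

$$b=\varsigma G\mathbf 1_{|G|\ge z_0}+\omega'(G)R/\varsigma .$$

Consequently, using (9),

$$\mathbb Eb^2\le CN,\qquad \mathbb E[b_+|X]\le v\sqrt{N/V}\,\phi(z_0)+C. \tag{11}$$

Each of the variables $S=-f$, $S=f-\lambda$ and $S=-\log\frac{d\mu}{d\nu}(X)$ satisfies $\mathbb Ee^S\le1$. Hence $\mathbb ES_+\le1$ and $\mathbb ES_+^2\le2$ in each case. Pointwise,

$$bf\le b_+\lambda+b_+(f-\lambda)_++b_-(-f)_+ .$$

By Cauchy–Schwarz, the last two terms have expectation at most $C\sqrt N$. For the first term, write

$$\lambda\le\Big[\Big(\log\frac{d\mu}{d\nu}(X)\Big)_++\mathbb E[\kappa|X]\Big]+\big(\kappa-\mathbb E[\kappa|X]\big).$$

The square bracket is a nonnegative function of $X$ with mean at most $J+1$. Thus (6) and (11) imply

$$\mathbb E[bf]\le v\sqrt{N/V}\,\phi(z_0)J+C\rho=2vNz_0\phi(z_0)+C\rho. \tag{12}$$

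**Step 6: Conclusion.** Add (10) and (12), and insert (8) and (9). The terms $2vNz_0\phi(z_0)$ cancel, leaving $F\le vN\Psi(J)+C\rho$.

If $0<J<1$, apply this bound to $n=\lceil1/J\rceil$ independent copies, in dimension $nN$ and with budget $nJ\in[1,2]$. It gives $nF\le C\sqrt{nN}$, so $F\le C\sqrt{NJ}$. If $J=0$, then $p=q$. ∎

## B Proof of Theorem 4.2

Let $d=d_{\hat t}$ and $\sigma=a^2/(1+d)$. Then $a,\sigma\in[1/2,2]$ and $1/\sigma=1+\frac{P}{P+2}d+O(\delta^2)$. Hence

$$k(1/\sigma)+\frac{(1-a)^2PN}{2\sigma}=\frac{N\delta^2}{4}\,\frac{P^2+2P}{(P+2)^2}+O(N\delta^3).$$

So (3) holds with $J=K(1+C\delta)\le CN$. Since $z\operatorname{erf}'(z)$ is bounded, $\Psi(J)\le\Psi(K)+C\delta$. Also $\delta\le C\sqrt{K/N}$. Lemma 4.1 therefore gives $F\le vN\Psi(K)+C\sqrt{NK}$.

By Tweedie's formula, $\mathbb E[X|Y]=Y+g$ and $m_{\nu,s_{\hat t}}(Y/a)=(Y+\sigma h)/a$. The latter differs from $Y+h$ by

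$$(1/a-1)Y+(\sigma/a-1)h.$$

By (7), applied with $\max\{J,1\}$, this difference has $L^2$ norm at most $C\delta\sqrt N\le C\sqrt K$. Thus $\sqrt{\mathcal E(\hat x_1;\mu)}\le\sqrt F+C\sqrt K+\Delta$. Squaring and using $F\le CN$ completes the proof. ∎

## C Proof of Theorem 4.3

Write $K_0=\varepsilon_0+K_1$, where $K_1=\frac P{P+2}\frac{N\delta_0^2}4$, $0\le\varepsilon_0\le\varepsilon$ and $0\le\delta_0\le\delta$. Put

$$\theta=2\sqrt{K_0/N},\qquad B=C_1(\ell+\theta K_0),$$

where $C_1\ge1$ is a large constant fixed in Steps 4 and 5.

By enlarging $C$ in (4), we may assume that $N$ is large, that $\theta$ is small, and that $C_1\theta\le1/4$. We may also assume $B\le K_0/2$, since otherwise $K_0\le4C_1\ell$ and (4) is trivial.

**Step 1: The priors.** Let $\pi$ be $\mathcal N(0,PI)$ conditioned on $N-1\le\|x\|^2/P\le N$. By Stirling's formula, this shell has probability at least $1/(C\sqrt N)$, so

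$$\pi\le C\sqrt N\,\mathcal N(0,PI). \tag{13}$$

Set

$$M=\big\lceil(1+P)^{N/2}e^{-K_0/2}\big\rceil,\qquad M'=\max\{1,\lfloor e^{\varepsilon_0-1}\rfloor\}\ge e^{\varepsilon_0-2}.$$

Draw codewords $x_{ij}\sim\pi$ independently for $i\le M'$ and $j\le M$. Let $\mu_i$ be uniform on $\{x_{ij}\}_j$, and let $\bar\mu$ be the average of the $\mu_i$. Put

$$\alpha=\frac{\min\{1,\varepsilon\}}{N},\qquad \zeta=\frac{\delta_0}{P+2},\qquad \tau_\pm=\frac{P}{1\pm\zeta},$$

and define

$$\nu=(1-\alpha)\bar\mu+\frac\alpha2\,\mathcal N(0,\tau_+I)+\frac\alpha2\,\mathcal N(0,\tau_-I).$$

Then $\mathrm{KL}(\mu_i\|\nu)\le\log M'-\log(1-\alpha)\le\varepsilon$ for every $i$.

**Step 2: The network.** The mean $m_{\nu,s_t}(u)$ is jointly continuous in $u$ and the codebook, and codebooks range over a compact set. For each $t$, there is therefore a countable Borel partition of $\mathbb R^N$, independent of the codebook, on whose cells this mean varies by at most $\Delta/2$. Fix a representative of each cell.

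To define $D_t(u)$, evaluate $m_{\nu,s_t}$ at the representative of the cell of $u$. Then round each coordinate down to a uniformly shifted copy of $\frac{\Delta}{2\sqrt N}\mathbb Z$. The shifts are independent for every timestep, cell and coordinate. Every triple $(\mu_i,\nu,D)$ is admissible. Under a fresh shift, two vectors $m,m'$ are rounded differently with probability at most

$$2N\|m-m'\|/\Delta. \tag{14}$$

Choose $(I,I')$ uniformly, and set $X=x_{II'}$ and $Y=X+Z$. Let $\nu^\circ$ be $\nu$ with the atom $X$ removed and the rest renormalized. Construct $D^\circ$ from $\nu^\circ$ using the same cells and shifts.

Fix a $Q$-call denoiser, and call its execution on $(Y,D^\circ)$ the *reference run*. Let $\mathcal F$ consist of $(I,I')$, the other codewords, the shifts and the algorithm's random bits. Then $\mathcal F$ is independent of $(X,Z)$, and the reference run is a function of $(Y,\mathcal F)$.

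**Step 3: The critical event.** Define

$$W=X-vY=v(X/P-Z),\qquad U=\tfrac12\big(\|W\|^2/v-N\big),\qquad \Omega=\{|U|\le K_0/2-B\}.$$

Given $X$, the variable $U$ has mean $O(1)$ and variance $NV+O(1)$. After a rotation it is an i.i.d. sum, so (5) gives

$$\Pr(\Omega)\ge\Psi(K_0-2B)-\frac C{\sqrt N}\ge\Psi(K_0)-C\,\frac{\sqrt{K_0}+\ell}{\sqrt N}. \tag{15}$$

The second inequality uses $2C_1\theta\le1/2$ and the boundedness of $\operatorname{erf}'(z)$ and $z\operatorname{erf}'(z)$.

Let $\bar u$ be any function of $(Y,\mathcal F)$, and let $o$ be a unit vector along $\bar u-vY$, arbitrary if that vector is zero. Then $\|X-\bar u\|^2\ge\|W\|^2-(W\cdot o)^2$. If $X$ had law $\mathcal N(0,PI)$, then $W$ would be $\mathcal N(0,vI)$ and independent of $(Y,\mathcal F)$. By (13),

$$\Pr\big(\|X-\bar u\|^2<v(N+2U-2\ell)\big)\le C\sqrt N\,e^{-\ell}\le\frac{C}{Q\sqrt N}. \tag{16}$$

**Step 4: The CME recovers $X$.** Bayes' formula gives

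$$\frac{\gamma_1(Y-X)}{\gamma_{P+1}(Y)}=\frac{\gamma_v(W)}{\gamma_P(X)}\ge(1+P)^{N/2}e^{-U-1/2}.$$

By (13), the sum $\sum_{j\ne I'}\gamma_1(Y-x_{Ij})/\gamma_{P+1}(Y)$ has mean at most $C\sqrt N(M-1)$. By Markov's inequality, it is at most $N(1+P)^{N/2}e^{-K_0/2}$ outside an event of probability $C/\sqrt N$. On the remaining part of $\Omega$, the wrong codewords have posterior mass at most $Ne^{1/2-B}$ under $\mu_I$. For large $C_1$ this gives

$$\|m_{\mu_I,1}(Y)-X\|\le2\sqrt{PN}\,Ne^{1/2-B}\le1. \tag{17}$$

**Step 5: The network hides $X$.** Consider a timestep $t$ and a representative $u$. Let $\pm$ be the sign of $d_t$, taken as $+$ if $d_t=0$. Put

$$\bar u=\frac{\tau_\pm u}{\tau_\pm+s_t},\qquad r=v\Big(\frac1{\tau_\pm}+\frac1{s_t}\Big)=1+v\Big(d_t\pm\frac\zeta P\Big).$$

Since $|d_t|\ge(P+2)\zeta$, we have $\pm(r-1)\ge(P+1)\zeta$. Also $r\ge v/\tau_\pm\ge1/(2P+2)$.

Let $A=K_0/2-B+\ell\in[0,K_0/2]$. Call $(t,u)$ *far* if $\|X-\bar u\|^2\ge v(N-2A)$. We claim that every far pair satisfies

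$$\|m_{\nu,s_t}(u)-m_{\nu^\circ,s_t}(u)\|\le\frac{\Delta}{QN^2}. \tag{18}$$

The left side equals the posterior mass of the atom $X$ times $\|X-m_{\nu^\circ,s_t}(u)\|$. Comparison with the Gaussian component of variance $\tau_\pm$ bounds that mass by

$$\frac{2}{\alpha MM'}\,\frac{\gamma_{s_t}(u-X)}{\gamma_{\tau_\pm+s_t}(u)}=\frac{2}{\alpha MM'}\,\frac{\gamma_{v/r}(X-\bar u)}{\gamma_{\tau_\pm}(X)}.$$

The vector $m_{\nu^\circ,s_t}(u)$ is a convex combination of codewords and of two points of norm at most $2\|\bar u\|$. Its distance from $X$ is therefore at most $C(\sqrt N+\|X-\bar u\|)$.

The function $z\mapsto(\sqrt N+z)e^{-rz^2/(2v)}$ decreases for $z\ge\sqrt{v/r}$, and $N-2A\ge1/r$ for large $N$. It thus suffices to evaluate the product of these bounds at $\|X-\bar u\|^2=v(N-2A)$. There, $\|X\|^2\le PN$ gives

$$\log\frac{\gamma_{v/r}(X-\bar u)}{\gamma_{\tau_\pm}(X)}\le\frac N2\log(1+P)+k(1\pm\zeta)-k(r)+rA. \tag{19}$$

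With $\chi=2A/(\theta N)\le\theta/4$, maximization over $r>0$ gives

$$(r-1)A-\theta k(r)\le\frac{\theta N}2\big(-\chi-\log(1-\chi)\big)\le\theta K_0 .$$

Since $k$ is monotone on each side of $1$, it follows that

$$k(1\pm\zeta)-k(r)+rA\le A+k(1\pm\zeta)-(1-\theta)\,k\big(1\pm(P+1)\zeta\big)+\theta K_0\le A-K_1+C\theta K_0 .$$

The last step uses the expansion $k(1+z)=Nz^2/4+O(N|z|^3)$, the identity $\frac N4\zeta^2((P+1)^2-1)=K_1$, and the bounds $N\zeta^2\le CK_0$ and $\zeta\le C\theta$.

Now insert $MM'\ge(1+P)^{N/2}e^{-K_0/2+\varepsilon_0-2}$. The left side of (18) is at most

$$\frac{C\sqrt N}{\alpha}\exp\big(\ell-B+C\theta K_0\big),$$

with constants independent of $C_1$. Since $QN^{5/2}/(\alpha\Delta)\le e^{4\ell}$, a sufficiently large $C_1$ proves (18).

**Step 6: Coupling.** Apply (16) to the at most $Q$ points $\bar u$ arising from the calls of the reference run, and to its output $\hat x^\circ$. On $\Omega$ we have $U-\ell\ge-A$. Hence, outside an event of probability $C/\sqrt N$, the event $\Omega$ implies that all calls are far and that $\|\hat x^\circ-X\|^2\ge v(N-K_0)$.

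List the distinct timestep–cell pairs of the reference run in order of first appearance. Condition on the codebook, $(I,I')$, $Z$, the random bits and the shifts of earlier pairs. This determines the next pair and whether it is far, while its shift remains uniform. By (14) and (18), the probability that this pair is far and is answered differently by $D$ and $D^\circ$ is at most $2/(QN)$. The total over all pairs is at most $2/N$. If no answer differs, the actual run equals the reference run, so $\hat x=\hat x^\circ$.

Combining this with (17), we obtain with probability at least $\Pr(\Omega)-C/\sqrt N$ that

$$\|\hat x-m_{\mu_I,1}(Y)\|\ge\sqrt{v(N-K_0)}-1. \tag{20}$$

The square of the right side is at least $vN(1-K_0/N-C/\sqrt N)$. Given the codebook, the shifts and $I$, the signal has law $\mu_I$. By (15), the average of $\mathcal E(\hat x;\mu_I)/(vN)$ over these admissible instances is at least the right side of (4). So is the supremum. ∎

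## D Proof of Proposition 4.5

Keep the construction of Appendix C. Every estimator satisfies $\operatorname{MSE}_\nu(\hat x)\ge(1-\alpha)\operatorname{MSE}_{\bar\mu}(\hat x)$. Using the bounded estimator $m_{\bar\mu,1}$ under $\nu$ gives $\operatorname{MMSE}_\nu\le(1-\alpha)\operatorname{MMSE}_{\bar\mu}+C\alpha N$. Since $\alpha\le1/N$,

$$\mathcal E(\hat x;\nu)\ge(1-\alpha)\,\mathcal E(\hat x;\bar\mu)-C. \tag{21}$$

(a) Take $\varepsilon=1$ and $\varepsilon_0=0$, so that $\bar\mu=\mu_1$ and $\alpha=1/N$. Regard $\nu$ as the true prior. The claim follows from Appendix C and (21).

(b) Take $\delta_0=0$. Applying (21) to $m_{\nu,1}$ gives $\mathcal E(m_{\nu,1};\bar\mu)\le C$. For any estimator that depends only on $Y$ and $\nu$,

$$\frac1{M'}\sum_i\mathcal E(\hat x;\mu_i)=\operatorname{MSE}_{\bar\mu}(\hat x)-\frac1{M'}\sum_i\operatorname{MMSE}_{\mu_i}\ge\frac1{M'}\sum_i\mathcal E(m_{\nu,1};\mu_i)-C .$$

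Apply Appendix C with the single level $s_1=1$, with $Q=\Delta=1$, and with the denoiser $D_1(Y)$. This denoiser is within distance $1$ of $m_{\nu,1}(Y)$. Hence (20) holds for $m_{\nu,1}(Y)$ with $2$ in place of $1$. Averaging over the codebook proves the claim. ∎
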